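# The Exact Relaxation Exponent of Glauber Dynamics for a Family of Community-Detection Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian weights on an $h$-uniform hypergraph define a mean-field spin glass on the $M=\binom Nk$ communities of size $k$. We determine how long Glauber dynamics takes to move between its valleys. For every $h\ge2$, every temperature and all $1\ll k\ll N$, the equilibrium relaxation time is $M^{\Gamma+o(1)}$ with an explicit $\Gamma$. The same holds for the posterior of the planted model up to the Random Energy Model threshold. For $k=N^{o(1)}$ the exponent becomes positive exactly at the threshold $\gamma_-$ of Corinzia, Penna, Mondada and Buhmann, below which $O(k\log k)$ updates suffice. Whenever it is positive, $\Gamma$ strictly exceeds the Franz–Parisi barrier. We also find the exponent of the spectral gap in the whole low-temperature phase, and the exact height of the best path between two near-optimal solutions.

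## I. Introduction

### A. Motivation and main contributions

Corinzia et al. [1] introduced the planted Random Energy Model (P-REM) and embedded it in a family of block models on hypergraphs, the 2-hWSBM. For small communities they showed that recovery fails below a signal-to-noise ratio $\gamma_-$, and they conjectured that the true threshold is $\gamma_c=\sqrt h\,\gamma_-$. They also pointed out that overlapping solutions have correlated weights, which an algorithm might exploit.

The basic way to use these correlations is to exchange one node at a time, as Glauber dynamics does. In the REM the cost of such a walk is understood, because the neighbours of a good solution are ordinary solutions. With correlated weights the walk must find a pass between two valleys, and the best pass may lie on a long and winding route. Finding the resulting exponential time scale is the problem of *activated dynamics* in spin glass theory. We solve it, at equilibrium, for this family.

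- In Section II we define the dynamics and prove fast mixing below $\gamma_-$.
- In Section III we give the relaxation exponent at all temperatures. This identifies $\gamma_-$ as the dynamical glass transition. We also show that the usual bottleneck, a shell of fixed overlap, gives the wrong exponent.
- In Section IV we obtain the low-temperature spectral gap and the energy barrier between near-optimal solutions.

### B. Related work

The static problem is largely understood. Recovery thresholds appear in [2]–[4]. The unplanted optimum, the greedy approximation ratio $2\sqrt h/(h+1)$ and overlap gaps are studied for submatrices and subtensors in [5]–[8]. A frozen glassy phase was predicted by replica methods in [9].

For the REM, the exponent of the spectral gap was found in [10]. For $p$-spin models, sharp results on exponential time scales are known for random hopping dynamics, whose trajectory ignores the energies [11]. For dynamics that follow the landscape, slow mixing is proved through free energy barriers in the overlap [12], [13], in the spirit of Franz and Parisi [14]. These bounds are one-sided. Rizzo [15] argued non-rigorously that the Franz–Parisi barrier misses the true rate in the spherical model. We know of no earlier matching exponents for Glauber dynamics in a mean-field spin glass with non-hierarchical correlations.

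Several ingredients come from elsewhere. The function $f_\beta$ below gives the algorithmic free energy of the continuous REM [16], [17]. Our "nodes minus cost" bookkeeping follows Shelah and Spencer [18], and the bound on a union of two cliques follows an idea of Rossman [19]. We also use multicommodity flows [20], and entropy dissipation as in [21]. The new steps are the flow of Lemma 3 and the cut of Lemma 4.

## II. Glauber Dynamics for the 2-hWSBM

Throughout, $h\ge2$ and $\beta>0$ are fixed, $k\to\infty$ and $k/N\to0$. Put
$$d=\binom{k-1}{h-1},\qquad L=\log\frac Nk,\qquad \Lambda=kL,\qquad q=\frac{h-1}2 .$$
A *solution* is a set of $k$ nodes. There are $M=e^{(1+o(1))\Lambda}$ solutions.

**Definition 1.** In the *null model* the hyperedge weights $E_e$ are independent standard Gaussians. In the *2-hWSBM*, a bias $\mu=\beta\sqrt{2L/d}$ is added to every hyperedge inside a uniformly random solution. In both models let
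$$W(A)=\sum_{e\subseteq A}E_e,\qquad H(A)=\frac{\sqrt{2L/d}}{\Lambda}\,W(A),\qquad \pi(S)=\frac{e^{\beta\Lambda H(S)}}{Z}.$$

In the 2-hWSBM, $\pi$ is the posterior. For $k=N^{o(1)}$ we have $\beta=(1+o(1))\gamma/\gamma_-$ in the notation of [1]. Thus $\gamma_-$ corresponds to $\beta=1$ and $\gamma_c$ to $\beta=\sqrt h$.

**Definition 2.** In the *Glauber dynamics* $(X_t)$, each node of the current solution is removed at rate one. It is replaced by a node drawn from $\pi$ conditionally on the other $k-1$. With $P_t$ the transition kernel, let
$$\mathrm{TV}(t)=\sum_S\pi(S)\,\|P_t(S,\cdot)-\pi\|_{TV}.$$
A *path* is a sequence of solutions in which consecutive members differ by exchanging one node.

Each update samples from a REM over the candidate nodes. For $\beta<1$ this REM is in its high-temperature phase.

**Theorem 1.** *Let $k=N^{o(1)}$ and $\beta<1$. There is $C=C(\beta)$ such that, in both models, $\mathrm{TV}(C\log k)\to0$ in probability. The distance from any fixed starting solution also tends to zero at that time.*

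*Proof.* See Appendix A.

## III. The Relaxation Exponent

Let $b=\min\{\beta,\sqrt h\}$ and
$$\Gamma(\beta)=2\beta\int_0^1x^q\,(bx^q-1)_+\,dx .$$
Thus $\Gamma=0$ for $\beta\le1$, while for $\beta>1$
$$\Gamma(\beta)=2\beta\left[\frac bh-\frac2{h+1}+\frac{h-1}{h(h+1)}\,b^{-\frac{h+1}{h-1}}\right].$$

**Theorem 2.** *Fix $\varepsilon>0$. The following hold with probability $1-o(1)$ in the null model for every $\beta$, and in the 2-hWSBM for $\beta\le\sqrt h$.*

1. *If $\beta>1$ and $t\le M^{\Gamma-\varepsilon}$, the dynamics started from $\pi$ has $|X_0\cap X_t|\ge(1-\varepsilon)k$ with probability at least $1-\varepsilon$.*
2. *If $t\ge M^{\Gamma+\varepsilon}$, then $\mathrm{TV}(t)\le\varepsilon$.*

The two behaviours are different at every temperature. In the null model, two independent samples from $\pi$ satisfy $\mathbb E(|S\cap S'|/k)^h\to1-b/\beta<1$.

*Proof (Main Idea).* **Upper bound.** Split a solution into $J$ blocks. A move redraws one block so that it is well connected to the blocks of lower index. Moving a block spoils the blocks above it, so we schedule the moves as in the Tower of Hanoi. Then each redrawn block is always adapted to all but one of the blocks below it. When $xk$ of the original nodes remain, the others carry the free energy of a greedy completion. The worst value of $x$ costs $\Gamma$.

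**Lower bound.** Better completions than the greedy ones exist, so we must show that no path can use them throughout. Along an arbitrary path we keep a bounded memory of the atypical weights met so far. Its *deficit* measures how much rarer the surroundings are than the memory shows. Entering a new valley forces a large deficit. At the time of largest deficit, the current solution cannot beat a greedy construction, since otherwise an earlier deficit would be larger. Solutions that are both rare and no better than greedy have total mass at most $M^{-\Gamma+o(1)}$. See Appendix B for the full proof. ∎

The Franz–Parisi barrier compares a typical solution with the shells of fixed overlap around it. Write $\xi_x=(1-x^h)/h$ and
$$\Gamma_{\rm sh}=\max_{0\le x\le1}2\beta\left(b\,\xi_x-\sqrt{(1-x)\xi_x}\right).$$

**Theorem 3.** *Let $\beta>1$. Then $\Gamma_{\rm sh}<\Gamma$. In the setting of Theorem 2, for all $S$ outside a set of $\pi$-mass $o(1)$, every shell $\{S':|S\cap S'|=m\}$ has mass at least $\pi(S)M^{-\Gamma_{\rm sh}-\varepsilon}$.*

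*Proof.* See Appendix B.

## IV. Spectral Gap and Energy Barrier

This section concerns the null model. At low temperature, $\Gamma$ also governs the worst starting point.

**Theorem 4.** *For $\beta\ge\sqrt h$, the inverse spectral gap and the worst-case mixing time are both $M^{\Gamma(\beta)+o(1)}$ with probability $1-o(1)$.*

The zero-temperature counterpart tells how much weight any local search must give up to move between good solutions. Let $W^*=\max_SW(S)$ and
$$\rho_h=1-\frac{\Gamma(\sqrt h)}2=\frac{2\sqrt h}{h+1}-\frac{h-1}{h(h+1)}\,h^{-1/(h-1)}.$$

**Theorem 5.** *For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, with probability $1-o(1)$, all solutions $S,S'$ of weight at least $(1-\varepsilon')W^*$ satisfy the following.*

1. *Some path from $S$ to $S'$ stays above $(\rho_h-\varepsilon)W^*$.*
2. *If $|S\cap S'|\le(1-\varepsilon)k$, every such path drops below $(\rho_h+\varepsilon)W^*$.*

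*Proofs.* See Appendix C.

For graphs, $\rho_2=\frac{2\sqrt2}3-\frac1{12}\approx0.8595$. At the other end of the family, let $h\to\infty$ with $\beta=\kappa\sqrt h$ and $\kappa\ge1$. Then $\Gamma\to2\kappa$, the REM exponent of [10].

**Table I.** Exponents for graphs ($h=2$). The second column refers to $k=N^{o(1)}$.

| $\beta$ | $\gamma$ | $\Gamma$ |
|---|---|---|
| $\beta\le1$ | $\gamma\le\gamma_-$ | $0$ |
| $1<\beta\le\sqrt2$ | $\gamma_-<\gamma\le\gamma_c$ | $\beta^2-\frac43\beta+\frac1{3\beta^2}$ |
| $\beta>\sqrt2$ | (null model) | $\frac{13\sqrt2-16}{12}\,\beta$ |

For $\beta<\sqrt h$, the deepest valleys carry little mass but should still determine the gap.

**Conjecture 1.** *For every $\beta$, the exponent of the inverse spectral gap is $\int_0^1(2\beta\sqrt h\,x^{2q}-f_\beta(x))_+\,dx$, with $f_\beta$ as in (2) below.*

## V. Conclusion and Future Work

The threshold $\gamma_-$ of [1] marks the onset of glassy dynamics, and the time scale beyond it has a closed form. The optimal route between valleys is hierarchical, although the model has no built-in hierarchy. Besides Conjecture 1, two questions remain open here. One is the behaviour from a uniformly random start for $\beta>1$. The other is the time needed to find the planted community above $\gamma_c$.

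## Appendix A. Proof for Section II

For a set $F$ of hyperedges, let $R_F=\prod_{e\in F}e^{\mu E_e-\mu^2/2}$ be the likelihood ratio of biasing $F$. Note that $\mu^2d/2\le\beta^2\log N$.

**Sparse structures are invisible.** Take a hypergraph on $n=N^{o(1)}$ nodes. Some nodes are *roots* with fixed positions, and the others are embedded uniformly at random. Suppose that no hyperedge consists only of roots. Suppose also that any $i$ non-roots span, together with the roots, at most $\rho di$ hyperedges, where $\rho\beta^2<1$. We claim that biasing these hyperedges changes the law of the weights by $o(1)$ in total variation.

Let $c=(1-\rho\beta^2)/2$. Truncate the likelihood ratio of each embedding to the event that, for every set of $i$ non-roots, the factor it spans is at most $N^{(1-c)i}$. Under the bias, each such condition fails with probability at most $N^{-c'i}$. So the truncated ratio, averaged over embeddings, has mean $1-o(1)$.

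If two embeddings share $i$ non-root positions, integrating out the hyperedges that contain any other non-root position bounds their mixed moment by $N^{(1-c)i}$. Such an overlap has probability at most $(2n^2/N)^i$. The second moment is therefore at most $1+o(1)$, which proves the claim.

In particular $Z/\mathbb EZ\to1$ in $L^1$, and planting one or two disjoint random solutions is invisible. Comparing densities, the joint law of the weights and these planted solutions is within $o(1)$ of that of null weights with one or two independent samples from $\pi$. So it suffices to treat the null model, and for the equilibrium start we may take $X_0$ to be planted.

**An idealized dynamics.** Choose $K$ with $(1+1/K)\beta^2<1$. Put $\tau=2\log k$ and $t=(K+2)\tau$, and condition on the clocks. With probability $1-o(1)$ there are $N^{o(1)}$ updates, and no clock waits longer than $\tau$.

In the idealized process, update $i$ inserts a uniform choice among the $n_i$ nodes not yet used. It also biases the $d$ hyperedges joining that node to the retained ones. The relative entropy of this law of (weights, trajectory) with respect to the true one is
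$$\sum_i\mathbb E\log\Big(n_i^{-1}\sum_vR_{F(v,i)}\Big),$$
where $F(v,i)$ joins the candidate $v$ to the retained nodes.

Nodes outside the trajectory contribute independent terms of mean one. Each of the $N^{o(1)}$ other terms has $\mathbb ER^s\le N^{s(1+s)\beta^2}$. Choose $s\in(0,1)$ with $(1+s)\beta^2<1$. Jensen's inequality and $\log(1+u)\le u^s/s$ bound each summand by $N^{-\Omega(1)}$. The two laws are therefore $o(1)$-close.

**Erasing the trajectory.** Take $X_0\cup X_t$ as roots. Let $\omega$ equal $1$ on $[0,\tau]$, equal $0$ on $[t-\tau,t]$, and be linear in between. Consider a hyperedge that was biased at time $u$ and is not inside $X_t$. Charge $\omega(u)$ to its last node to arrive, and $1-\omega(u)$ to its first node to leave.

Only non-roots are charged. A node present during $[u_1,u_2]$ receives at most
$$d\,\omega(u_1)+d\,(1-\omega(u_2))\le(1+1/K)d.$$
By the claim, all these biases can be erased. What remains is a planted $X_t$ disjoint from $X_0$. As shown above, this is asymptotically a fresh sample from $\pi$. ∎

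## Appendix B. Proofs for Section III

We work in the null model until the last step. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\Lambda)}$. Constants $C$ depend only on $h$ and $\beta$. We use $\binom Nv\le e^{vL+k}$, and the fact that factors $e^{O(k)}$ and $N^{O(1)}$ are $e^{o(\Lambda)}$.

Let $K_A$ be the set of hyperedges inside $A$. Let $\nu$ give each hyperedge mass $1/(kd)$, so that $0\le x^h/h-\nu(K_A)=O(1/k)$ when $|A|=xk$. For a function $w$ on hyperedges put
$$H(w)=\frac{\sqrt{2L/d}}\Lambda\sum_ew_eE_e,\qquad \|w\|^2=\int w^2d\nu,\qquad \mathrm{sc}(w)=H(w)-\|w\|^2 .$$
Then $H(w)\sim\mathcal N(0,2\|w\|^2/\Lambda)$ and $\mathbb Ee^{\Lambda\,\mathrm{sc}(w)}=1$. The score $\mathrm{sc}$ is additive over disjoint supports. For any deterministic family of at most $e^{3\Lambda}$ functions, w.o.p.
$$|H(w)|\le4\|w\|\quad\text{for all its members.}\tag{1}$$

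Define
$$\Phi(x)=x-\frac{b^2x^h}h,\qquad \varphi=1+\frac{b^2}h,$$
$$f_\beta(x)=\max_{0\le z\le1}\,(1-z^2+2\beta x^qz)=1+\beta^2x^{2q}-(\beta x^q-1)_+^2.\tag{2}$$
The function $\Phi$ is concave and nonnegative on $[0,1]$. We have $f_\beta\ge2\beta x^q$, with equality when $bx^q\ge1$. Hence
$$\max_a\int_a^1\big(2\beta bx^{2q}-f_\beta\big)\,dx=\Gamma.\tag{3}$$

### 1) Typical solutions

**Lemma 1.** *Fix a set $A$ of $xk$ nodes and a pool of at least $N/3$ other nodes. Let $0\le z\le\sqrt h$ satisfy $z^2\xi_x\le1-x$. For each $\varepsilon>0$, w.o.p., with a rate uniform in $x$ and $z$,*
$$\sum_Qe^{\beta\Lambda(H(A\cup Q)-H(A))}\ge e^{\Lambda(1-x-z^2\xi_x+2\beta z\xi_x-\varepsilon)},$$
*where $Q$ ranges over the subsets of the pool of size $(1-x)k$.*

*Proof.* Let $n$ count the sets $Q$ such that
$$|H(A\cup I)-H(A)-2z\,\nu(K_{A\cup I}\setminus K_A)|\le\eta\quad\text{for all }I\subseteq Q.$$
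Tilting by $e^{\Lambda\,\mathrm{sc}(w)}$ with $w=z1_{K_{A\cup Q}\setminus K_A}$ makes this event overwhelmingly likely. So $\mathbb En\ge e^{\Lambda(\sigma-C\eta)}$, where $\sigma=1-x-z^2\xi_x$.

For two such sets sharing $uk$ nodes, apply Markov's inequality to the score of $z$ times the indicator of the union of their new hyperedges. The expected number of these pairs is at most
$$\exp\Lambda\Big(2\sigma-\Big[u-z^2\tfrac{(x+u)^h-x^h}h\Big]+3z\eta+o(1)\Big).\tag{4}$$
The bracket is nonnegative by convexity. The Paley–Zygmund inequality gives $n\ge\mathbb En/2$ with probability at least $e^{-C\eta\Lambda}$.

The logarithm of the sum in the lemma is a $C\sqrt\Lambda$-Lipschitz function of the weights. Gaussian concentration now gives the claim w.o.p., with an error $C\sqrt\eta$. ∎

Call a family $\mathcal A$ of solutions *$c$-light* if
$$\sum_{S\in\mathcal A}e^{b\Lambda H(S)}\le e^{\Lambda(\varphi-c)},$$
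and *light* if this holds for some constant $c>0$. Lemma 1 with $x=0$ and $z=b$ gives $Z\ge e^{\Lambda(\beta\varphi/b-\varepsilon)}$. Since $\sum u_i^{\beta/b}\le(\sum u_i)^{\beta/b}$, for each $\varepsilon>0$ we have w.o.p.
$$\mathcal A\text{ is $c$-light}\ \Longrightarrow\ \pi(\mathcal A)\le e^{-\Lambda(c\beta/b-\varepsilon)}.\tag{5}$$
The same inequality and Markov's inequality give $Z\le e^{\Lambda(\beta\varphi/b+\varepsilon)}$ w.o.p.

It follows that $\Lambda^{-1}\mathbb E\log Z\to\beta\varphi/b$, whose derivative in $\beta$ is $2b/h$. Convexity and Gaussian integration by parts then give the overlap identity quoted after Theorem 2.

Fix a small $\eta>0$. Call $S$ *flat* if $|H(A)-2b\,\nu(K_A)|\le\eta$ for all $A\subseteq S$. Call it *typical* if it is flat and, for every $m$,
$$\#\{S'\text{ flat}:|S\cap S'|=m\}\le e^{\Lambda(\Phi(1)-\Phi(m/k)+5b\eta)}.\tag{6}$$

**Lemma 2.** *W.o.p. the solutions that are not typical form a light family. A subset of size $xk$ of a typical solution lies in at most $e^{\Lambda((\Phi(1)-\Phi(x))_++C\eta)}$ flat solutions.*

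*Proof.* By tilting, the non-flat solutions contribute at most $e^{\Lambda(\varphi-\eta^2/4+o(1))}$ to $\mathbb E\sum_Se^{b\Lambda H(S)}$. By (4), the expected number of flat solutions violating (6) is at most $e^{\Lambda(\Phi(1)-2b\eta+o(1))}$. Each has $bH\le2b^2/h+b\eta$, and $\varphi=\Phi(1)+2b^2/h$. Markov's inequality proves the first claim. For the second, sum (6) over $m\ge xk$ and use the concavity of $\Phi$. ∎

### 2) Upper bound

Let $\mathcal D$ be the Dirichlet form of the dynamics. For an integer $J$ put $m_j=\lfloor jk/J\rfloor$. A *chain* of $S$ is a sequence $A_0(S)\subset\dots\subset A_J(S)=S$ with $|A_j(S)|=m_j$.

**Lemma 3.** *For fixed $J\ge2$, the following holds w.o.p. Let $\mathcal G$ be a family of solutions, each with a chain, such that for all $j$ and $A$*
$$\sum_{S\in\mathcal G:\,A_j(S)=A}e^{\beta\Lambda(H(S)-H(A))}\le\exp\Lambda\Big(\kappa+\int_{j/J}^1f_\beta\Big).\tag{7}$$
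*Then every function $g$ satisfies*
$$\min_{a\in\mathbb R}\sum_{S\in\mathcal G}\pi(S)(g(S)-a)^2\le e^{\Lambda(\kappa+C/\sqrt J)}\,\mathcal D(g).$$

*Proof.* **Moves.** Split the nodes into nearly equal pools $V_1,\dots,V_J$. Put
$$x_i=\frac{i-1}J,\qquad z_i=\min\Big\{\beta x_i^q,\,1-\frac1J\Big\},\qquad s_i=1-z_i^2-\frac1J>0.$$
Let $F(Q,A)$ be the set of hyperedges with one node in $Q$ and the rest in $A$. For $|A|=m_{i-1}$, call $v\in V_i\setminus A$ *good for $A$* if $H(1_{F(\{v\},A)})\ge2z_ix_i^q/k$.

The number of good nodes is binomial with mean $ke^{(1-z_i^2-o(1))L}\gg\Lambda$. By the Chernoff bound, w.o.p. every $A$ has at least $ke^{s_iL}$ good nodes.

The chain splits $S$ into blocks $Q_1,\dots,Q_J$. *Move $i$* replaces $Q_i$ by a uniformly random set of the same size, whose nodes are good for $Q_1\cup\dots\cup Q_{i-1}$. Each outcome has probability at most $e^{-\Lambda(s_i/J-o(1))}$.

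**Schedule.** Define $\sigma_J=(J)$ and $\sigma_i=(\sigma_{i+1},i,\sigma_{i+1})$. Perform the $2^J-1$ moves of $\sigma_1$. This schedule has three properties.

- First moves occur in the order $J,\dots,1$. So the unmoved blocks always form some $A_j(S)$, and the pools keep all blocks disjoint.
- Last moves occur in the order $1,\dots,J$. So the law of the final solution does not depend on $S$.
- Since the latest move of any block, at most one block of lower index has moved. Indeed, $\sigma_1$ consists of copies of $\sigma_i$ separated by single moves of lower index.

**Energy.** Let $y$ be a state reached when the unmoved part is $A=A_j(S)$. For $i>j$, let $A^i$ be the set for which the current $Q_i$ was drawn. Then
$$H(y)=H(A)+\sum_{i>j}H(1_{F(Q_i,A^i)})+H\Big(\sum_{i>j}w_i\Big).$$
Here $w_i$ corrects for the one changed lower block, and for hyperedges with two or more nodes in their highest block $Q_i$.

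We have $\|w_i\|^2\le C/J^2$, and $w_i$ is supported on hyperedges meeting $Q_i$. Hence $\|\sum w_i\|^2\le C/J$. This function is determined by the current blocks and at most $J$ former blocks, so (1) applies. We obtain
$$H(y)\ge H(A)+\frac2J\sum_{i>j}z_ix_i^q-\frac C{\sqrt J}.\tag{8}$$
By (2), this implies
$$\beta H(y)+\frac1J\sum_{i>j}s_i\ge\beta H(A)+\int_{j/J}^1f_\beta-\frac C{\sqrt J}.$$

**Congestion.** At a given step, the moved blocks take prescribed values with probability at most $e^{-\Lambda(\sum_{i>j}s_i/J-o(1))}$. A solution has at most $J^k$ partitions into blocks. By (7), the state $y_n$ after $n$ moves therefore satisfies
$$\sum_{S\in\mathcal G}\pi(S)\,\mathbb P_S[y_n=y]\le e^{\Lambda(\kappa+C/\sqrt J)}\pi(y).$$
Let $a$ be the mean of $g$ under the final law. By Cauchy–Schwarz,
$$\sum_{S\in\mathcal G}\pi(S)(g(S)-a)^2\le4^Je^{\Lambda(\kappa+C/\sqrt J)}\sum_{y,y'}\pi(y)(g(y)-g(y'))^2,$$
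where $y'$ is within $k/J+1$ exchanges of $y$.

By (1), all such pairs have $|H(y)-H(y')|\le C/\sqrt J$. In particular, every exchange has rate at least $e^{-C\Lambda/\sqrt J}$. Join each pair by a shortest path. An exchange is used by at most $e^{C\Lambda/J}$ pairs, so the last sum is at most $e^{C\Lambda/\sqrt J}\mathcal D(g)$. ∎

*Proof of Theorem 2, part 2.* Let $\mathcal G$ be the typical solutions, with arbitrary chains, and put $x=j/J$. By Lemma 2, (7) holds at level $j$ with
$$\kappa=(\Phi(1)-\Phi(x))_++\int_x^1(2\beta bu^{2q}-f_\beta)\,du+C\eta.$$
If the first term vanishes, then $\kappa\le\Gamma+C\eta$ by (3). Otherwise $\Phi(1)>0$, so $b=\beta$ and
$$\kappa=\int_x^1(\beta u^q-1)_+^2\,du+C\eta\le\Gamma+C\eta.$$
For small $\eta$ and large $J$, Lemma 3 thus holds with the factor $e^{\Lambda(\Gamma+\varepsilon/2)}$.

Let $g_{S,s}=\sqrt{P_s(S,\cdot)/\pi}$. The relative entropy of $P_s(S,\cdot)$ with respect to $\pi$ decreases at rate at least $4\mathcal D(g_{S,s})$ [22]. Its initial value, averaged over $S\sim\pi$, is at most $\log M$. So for some $s\le t$,
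$$\sum_S\pi(S)\,\mathcal D(g_{S,s})\le\frac{\log M}{4t}.$$
For all $S$ outside a set of mass $o(1)$, Lemma 3 shows that $g_{S,s}1_{\mathcal G}$ is within $o(1)$ in $L^2(\pi)$ of a nonnegative multiple of $1_{\mathcal G}$. By stationarity and (5), we may also assume that its squared norm $P_s(S,\mathcal G)$ is $1-o(1)$. Hence $\|g_{S,s}-1\|_{L^2(\pi)}\to0$, and $\mathrm{TV}(t)\le\mathrm{TV}(s)\to0$. ∎

### 3) Lower bound

**Lemma 4.** *Let $\beta>1$ and let $\varepsilon>0$ be small. W.o.p. there are a family $\mathcal G$ with light complement and a $(b\Gamma/\beta-\varepsilon)$-light family $\mathcal B$ with the following property. Every path between $S,S'\in\mathcal G$ with $|S\cap S'|\le(1-\varepsilon)k$ meets $\mathcal B$.*

*Proof.* The maximum of $\Phi$ is at $x_*=b^{-1/q}<1$. Put $\Delta=\Phi(x_*)-\Phi(1)$. By (2),
$$\varphi-\int_0^1f_b+\Delta=\int_{x_*}^1\big[(bx^q-1)^2+b^2x^{2q}-1\big]dx=\frac{b\Gamma}\beta.\tag{9}$$
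Take $\eta$ small in terms of $\varepsilon$. By (6), typical solutions with overlap at most $(1-\varepsilon)k$ then have overlap below $x_*k$.

**Constants.** Put $\zeta_j=\max\{1,b(j/J)^q\}$, $p_j=\zeta_j-\zeta_{j-1}$ and $\bar\zeta(x)=\zeta_{\lfloor Jx\rfloor}$. Fix $J$ so large that
$$\int_0^1\big(\bar\zeta+b^2x^{2q}/\bar\zeta\big)dx\le\int_0^1f_b+\eta.\tag{10}$$
Let $\mathcal R$ consist of $0$ and all numbers $b/(1+\sum_{j<J}p_j\chi_j)$, where the $\chi_j\in[0,1]$ are fractions with denominator at most $k$. Then $|\mathcal R|=k^{O(1)}$. Set
$$\epsilon_1=\frac\eta{3J},\qquad n_1=\frac3{\epsilon_1},\qquad \epsilon_2=\frac\eta{n_1+3},\qquad n_*=\frac4{\epsilon_2}+n_1+3J.$$

**Patterns.** A *pattern* is a triple $P=(B,w,n)$ with the following properties:

- $n\le n_*$ is a nonnegative integer, and $B$ is a set of at most $nk$ nodes;
- $w$ takes values in $\mathcal R$;
- for some $A_1,\dots,A_n\subseteq B$, the value $w_e$ depends only on $\{i:e\subseteq A_i\}$, and vanishes when that set is empty.

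Put $\delta(P)=|B|/k-\mathrm{sc}(w)$. The restriction $P|V=(B\cap V,\,w1_{K_V},\,n)$ is again a pattern. Define
$$\dim A=\min\{\delta(P)+\epsilon_2n:\ P=(B,w,n),\ B\supseteq A\}.$$
Each $B$ carries $e^{O(k)}$ patterns, so $\mathbb E\sum_P2^{|B|}e^{-\Lambda\delta(P)}\le e^{O(k)}$. Hence w.o.p.
$$\delta(P)\ge-\eta\ \text{ for all }P,\qquad\sum_Ae^{-\Lambda\dim A}\le e^{\eta\Lambda}.\tag{11}$$
Thus sets of small dimension are rare.

**The two families.** Let $\mathcal G$ consist of the typical $S$ such that
$$\dim A\ge\min\{\Phi(|A|/k),\Phi(1)\}-C_1\eta\quad\text{for all }A\subseteq S.\tag{12}$$
By (11) and Lemma 2, at most $e^{\Lambda(\Phi(1)+(C-C_1)\eta)}$ typical solutions violate (12). For $C_1$ large enough, the complement of $\mathcal G$ is light. Let
$$\mathcal B=\Big\{y:\ bH(y)+\dim y\le\int_0^1f_b-\Delta+C_2\eta\Big\},$$
where $C_2$ is determined below and depends only on $h$ and $\beta$. By (9) and (11), $\mathcal B$ is $(b\Gamma/\beta-C\eta)$-light. The rest of the proof is deterministic.

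**Memory along a path.** Take a path $U_k=S,\dots,U_T=S'$ between solutions as in the lemma. Prepend $\emptyset=U_0\subset\dots\subset U_k$, adding one node at a time.

Set $P_0=(\emptyset,0,0)$. For $t\ge1$, let $P_t=(B_t,w_t,n_t)$ minimize $\delta(P)+\epsilon_1n$ over the patterns that satisfy, for some *parent* $s<t$,
$$U_t\subseteq B\subseteq B_s\cup U_t,\qquad \operatorname{supp}w\subseteq K_{B_s}\cup K_{U_t}.$$
Let $r_t$ be the minimum, with $r_0=0$. Call $\ell_t=r_t-\dim B_t$ the *deficit*.

Comparison with $(U_t,0,1)$ and (11) shows that the third coordinate of $P_t$ is at most $3/\epsilon_1$. Likewise, a pattern attaining $\dim B_t$ has $n\le4/\epsilon_2$. All patterns built below therefore have $n\le n_*$.

**First crossings.** Fix a solution $y$ and write $u_s=|y\cap B_s|$. Suppose that $u_s>a$, while $u_{s'}\le a$ for all $s'<s$. With $s'$ the parent of $s$, put
$$F=K_{y\cap B_{s'}\cap B_s}\cup K_{y\cap U_s}.$$
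Then $F\supseteq K_y\cap\operatorname{supp}w_s$. The two node sets have union $y\cap B_s$. Each has at most $a+1$ elements, because $|y\cap U_s|\le u_{s-1}+1$. Listing one set first and counting hyperedges by their last node gives
$$|F|\le\binom ah+(u_s-a)\binom a{h-1}.\tag{13}$$

**The deficit becomes large.** Apply (13) to $y=S'$ and $a=\lceil x_*k\rceil-1$. The crossing time satisfies $s>k$, since $|S\cap S'|\le a$. As $b^2\binom a{h-1}/d\to1$, we get
$$u_s/k-b^2\nu(F)\ge\Phi(x_*)-o(1).$$
Flatness of $S'$ and inclusion–exclusion give
$$\mathrm{sc}(b1_{K_{S'}\setminus F})\ge b^2(1/h-\nu(F))-4b\eta.$$
Bounding $\dim B_s$ by the pattern $(B_s\cup S',\,w_s+b1_{K_{S'}\setminus F},\,n_s+3)$ yields $\ell_s\ge\Delta-C\eta$.

For $s\le k$ we have $B_s=U_s$. Comparison with $(U_s,b1_{K_{U_s}},1)$ gives $r_s\le\Phi(s/k)+C\eta$, so $\ell_s\le\Delta+C\eta$ by (12).

Choose $t\in[k,T]$ maximizing $\ell_t$. We have shown that
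$$\ell_t\ge\Delta-C\eta,\qquad \ell_s\le\ell_t+C\eta\ \text{ for all }s.\tag{14}$$
From now on $y=U_t$ and $u_s=|y\cap B_s|$. We prove that $y\in\mathcal B$.

**Scores at the time of largest deficit.** Let $P'=(V,w',n')$ attain $\dim B_t$, and let $s<t$. The glued pattern
$$(V\cup B_s,\ w'+w_s(1-1_{K_V}),\ n'+n_s+1)$$
has $\delta$-value exactly $\delta(P')+\delta(P_s)-\delta(P_s|V)$. Using it to bound $\dim B_s$ gives
$$\delta(P_s|V)+\epsilon_1n_s\le r_t+\ell_s-\ell_t+\eta\le r_t+C\eta .$$

Let $(y,w,3J)$ be a pattern with $w$ and $w_s$ of disjoint supports. Then $((B_s\cap V)\cup y,\ w_s1_{K_V}+w,\ n_s+3J)$ competes for $r_t$. Since $y\subseteq V$, it has $k-u_s$ more nodes than $P_s|V$. Minimality of $r_t$ gives
$$\mathrm{sc}(w)\le1-u_s/k+C\eta.\tag{15}$$
Any pattern $(y,w,3J)$ is also itself a competitor, so
$$\mathrm{sc}(w)\le1-r_t+\eta.\tag{16}$$

**From scores to energy.** For $1\le j<J$, let $s$ be the first time with $u_s\ge m_j=\lfloor jk/J\rfloor$. Since $u_{t-1}\ge k-1$, we have $s<t$. Let $a=\max_{s'<s}u_{s'}$, attained at $s^-$. Let $F_j$ be as in (13), and put
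$$F_j^-=K_{y\cap B_{s^-}},\qquad\lambda_j=\frac{m_j-a}{u_s-a},$$
$$\chi_j=\lambda_j1_{K_y\setminus F_j}+(1-\lambda_j)1_{K_y\setminus F_j^-}.$$
Then $\lambda_ju_s+(1-\lambda_j)a=m_j$. By (13),
$$\int_{K_y}(1-\chi_j)\,d\nu\le\frac{\binom ah+(m_j-a)\binom a{h-1}}{kd}\le\frac{\binom{m_j}h}{kd}\le\frac{(j/J)^h}h.\tag{17}$$

On $K_y$ define $\zeta=1+\sum_{j<J}p_j\chi_j$ and $w=b/\zeta$. Add the following three kinds of inequalities:

- (16) for $w$;
- (15) at time $s$ for $w1_{K_y\setminus F_j}$, with weight $p_j\lambda_j$;
- (15) at time $s^-$ for $w1_{K_y\setminus F_j^-}$, with weight $p_j(1-\lambda_j)$.

Each hyperedge $e$ receives total weight $\zeta(e)$, and $\sum p_j\le b$. The result is
$$bH(y)-b^2\int_{K_y}\frac{d\nu}\zeta\le1-r_t+\sum_{j<J}p_j\Big(1-\frac jJ\Big)+C\eta=\int_0^1\bar\zeta-r_t+C\eta.$$

To bound $1/\zeta$, start with all $\chi_j=1$ and lower them to their actual values in the order $j=J-1,\dots,1$. Convexity of $1/u$ gives
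$$\frac1\zeta\le\frac1{\zeta_{J-1}}+\sum_{j<J}(1-\chi_j)\Big(\frac1{\zeta_{j-1}}-\frac1{\zeta_j}\Big).$$
With (17), this gives $\int_{K_y}d\nu/\zeta\le\int_0^1x^{2q}/\bar\zeta\,dx$. By (10),
$$bH(y)+r_t\le\int_0^1f_b+C\eta.$$
Finally, $\dim y\le\dim B_t=r_t-\ell_t\le r_t-\Delta+C\eta$ by (14). Hence $y\in\mathcal B$ for a suitable $C_2$. ∎

*Proof of Theorem 2, part 1.* The stationary dynamics has law $\pi$ after each update. By (5), it visits $\mathcal B$ by time $t$ with probability at most $(1+kt)\pi(\mathcal B)=o(1)$, when Lemma 4 is applied with a small enough parameter. Also $X_0,X_t\in\mathcal G$ with probability $1-o(1)$. Lemma 4 now gives the claim. ∎

### 4) Shells and the planted model

*Proof of Theorem 3.* By the definition of $\Gamma$,
$$\Gamma=\max_x2\beta\Big(b\xi_x-\int_x^1u^q\,du\Big).$$
Cauchy–Schwarz gives $\int_x^1u^qdu<\sqrt{(1-x)\xi_x}$ for $x<1$. Since $\Gamma>0$, it follows that $\Gamma_{\rm sh}<\Gamma$.

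For each $S$ and $m=xk<k$, apply Lemma 1 to the first $m$ nodes of $S$. Take the complement of $S$ as the pool, and $z^2=(1-x)/\xi_x\le h$. The failure event is independent of $H(S)$, so the solutions for which some $m$ fails form a light family w.o.p. For every other flat $S$, the shell has mass at least
$$\pi(S)\exp\Lambda\big(2\beta\sqrt{(1-x)\xi_x}-2\beta b\xi_x-C\eta\big).\qquad∎$$

*Transfer to the 2-hWSBM.* Let $\beta=b$, and let $Z_\eta$ be the part of $Z$ that comes from flat solutions. By (4),
$$\mathbb EZ_\eta^2\le e^{C\eta\Lambda}(\mathbb EZ)^2 .$$
The planted solution is flat with probability $1-o(1)$. So, by Cauchy–Schwarz, an event $\mathcal E$ of null probability $e^{-c\Lambda}$ has planted probability at most
$$o(1)+\frac{\mathbb E[1_{\mathcal E}Z_\eta]}{\mathbb EZ}\le o(1)+e^{(C\eta-c)\Lambda/2}.$$
Here $\eta$ can be chosen after $c$. The conclusions of Theorems 2 and 3 hold w.o.p. in the null model, so they hold in the 2-hWSBM. ∎

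## Appendix C. Proofs for Section IV

Here $b=\sqrt h$ and $\varphi=2$. Lemma 1 with large $\beta$, together with a union bound, gives $\max H=2/b+o(1)$. The same holds within each half of the nodes. By definition, a $c$-light family contains no solution with $H>(2-c)/b$.

*Proof of Theorem 5.* For small $\varepsilon'$, both solutions lie in the family $\mathcal G$ of Lemma 4. Members of $\mathcal B$ have $H\le2/b-\Gamma/\beta$, up to an arbitrarily small error. Since $2/b-\Gamma/\beta=2\rho_h/b$, part 2 follows.

For part 1, run the moves of Lemma 3 from $S$ and from $S'$ to a common final state. Fill in each move with single exchanges. We have $z_ix_i^q\ge x_i^q-1/\beta-1/J$. By (8) and flatness, every state on the resulting path has
$$H\ge\min_x\Big(\frac{2bx^h}h+2\int_x^1u^q\,du\Big)-C\Big(\eta+\frac1\beta+\frac1{\sqrt J}\Big),$$
where $C$ depends only on $h$. The minimum equals $2/b-\Gamma/\beta$. Take $\beta$ and $J$ large. ∎

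For Theorem 4 we need suitable chains for all solutions, including atypical ones.

**Lemma 5.** *Fix $J$ and $\eta$. W.o.p. every nonempty family $\Omega$ of solutions has a member $S$ with a chain such that, for all $j$ and $x=j/J$,*
$$H(A_j(S))\ge x^hH(S)-\eta,\qquad\#\{S'\in\Omega:S'\supseteq A_j(S)\}\le|\Omega|^{1-x}e^{\eta\Lambda}.$$

*Proof.* Write solutions as increasing vectors, and let $S_I$ be the subset in positions $I$. Suppose the claim fails for $\Omega$. Then for some $0<j<J$, one of the two conditions fails for at least a fraction $c=1/(2J)$ of the pairs $(S,I)$ with $|I|=m_j$.

Draw $I_1,\dots,I_D$ independently, with $D$ a large constant. With probability $1-o(1)$, the cells of their Venn diagram have the proportions of independent sets of density $x$, up to $o(1)$. By Jensen's inequality, we can fix such a tuple and a family $\Omega'\subseteq\Omega$ with $|\Omega'|\ge c^D|\Omega|/2$ on which the condition fails for every $I_i$.

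Suppose it is the first condition. For $S\in\Omega'$, the function
$$w=\frac1D\sum_i1_{K_{S_{I_i}}}-x^h1_{K_S}$$
has $H(w)<-\eta$ and $\|w\|^2\le1/D$. This contradicts (1) for large $D$.

Suppose it is the second condition. At most $2^k|\Omega|^xe^{-\eta\Lambda}$ subsets violate it. Fix $\epsilon<\min\{\eta/3,1/(2J)\}$. For large $D$, all but $\epsilon k$ positions lie in at least $(x-\epsilon)D$ of the sets $I_i$.

Shearer's lemma [23] states that a set $\mathcal X$ of vectors satisfies $|\mathcal X|^r\le\prod_i|\mathcal X_{I_i}|$ when each coordinate lies in at least $r$ of the $I_i$. Applying it to the well-covered positions gives
$$|\Omega'|\le e^{(\epsilon+o(1))\Lambda}\big(|\Omega|^xe^{-\eta\Lambda}\big)^{1/(x-\epsilon)}=o(|\Omega|),$$
a contradiction. ∎

*Proof of Theorem 4.* **Upper bound.** W.o.p. $\sum_Se^{b\Lambda H(S)}\le e^{(2+\eta)\Lambda}$ and $|H|\le C$. Split the solutions into finitely many classes $\Omega=\{u\le H<u+\eta\}$. A nonempty class has $|\Omega|\le e^{\sigma\Lambda}$, where $\sigma=2+\eta-bu\ge0$.

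Apply Lemma 5 repeatedly, each time removing the solution that received a chain. Every set $A$ of level $x=j/J$ is then used by at most $e^{((1-x)\sigma+\eta)\Lambda}$ members of the class. Since $1-x\le(1-x^h)\beta/b$, the class contributes to (7) an exponent of at most
$$(1-x)\sigma+\beta(1-x^h)u+C\eta\le\frac{2\beta}b(1-x^h)+C\eta=\int_x^12\beta bv^{2q}\,dv+C\eta.$$
By (3), Lemma 3 applies to the family of all solutions with $\kappa=\Gamma+C\eta$. So the inverse gap is at most $M^{\Gamma+o(1)}$.

**Lower bound.** Take near-optimal solutions $S,S'$ in the two halves of the nodes. They lie in $\mathcal G\setminus\mathcal B$ and have mass $M^{-o(1)}$. Let $g$ be the indicator of the solutions that can be reached from $S$ without meeting $\mathcal B$. By Lemma 4, $g(S')=0$. Hence, for any fixed $\varepsilon>0$,
$$\operatorname{Var}_\pi g\ge\pi(S)\pi(S')=M^{-o(1)},\qquad \mathcal D(g)\le k\,\pi(\mathcal B)\le M^{-\Gamma+\varepsilon}.$$
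So the inverse gap is at least $M^{\Gamma-o(1)}$.

Finally, the worst-case mixing time and the inverse gap agree up to a factor $O(\log(1/\min\pi))=O(\Lambda)$. ∎
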